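# Nonstationary Accumulation Points and Sharp Iteration Bounds for a QP-Free Minimax Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QP-free algorithm of Han, Jian, and Zhang minimizes the maximum of $m$ smooth functions of $n$ variables. It was published with a weak convergence statement: some accumulation point is stationary. We show that a run with a stationary accumulation point can also have nonstationary ones, even when the standing assumptions hold and every step is a unit step. For every choice of the parameters, this happens for three polynomials in three variables, with suitably chosen bounded and uniformly positive definite matrices. For analytic data under the standing assumptions, it is possible exactly when $\min\{m,n\}\ge3$, and it requires two equal multipliers. For $C^\infty$ data it happens with two functions and identity matrices. We also determine the worst-case number of iterations before the algorithm's own stopping tests are met, for fixed $m$ and under uniform bounds on the data, the matrices, and the pivoting threshold. This number is $\Theta(\tau^{-3})$ when both tolerances equal $\tau$, and $\Theta(\tau^{-3}(\log\log(1/\tau))^{m-2})$ when the step tolerance is reduced to $\tau^2$.

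## 1. Introduction

Let $I=\{1,\dots,m\}$ with $m\ge2$, and let $f_j:R^n\to R$, $j\in I$, have locally Lipschitz gradients $g_j$. The finite minimax problem is

$$\min_{x\in R^n}F(x),\qquad F(x)=\max_{j\in I}f_j(x).\tag{1}$$

Write $\delta_j(x)=F(x)-f_j(x)$ for the *gap* of $f_j$, and put $I(x)=\{j:\delta_j(x)=0\}$. We call $x$ a *tie* if $|I(x)|\ge2$. Define

$$R(x)=\min\Big\{\Big\|\sum_{j}\mu_jg_j(x)\Big\|+\sum_j\mu_j\delta_j(x)\ :\ \mu\ge0,\ \sum_j\mu_j=1\Big\}.\tag{2}$$

The function $R$ is locally Lipschitz. A point is *stationary* if $R(x)=0$, and a minimizing $\mu$ is then a *multiplier vector*.

Han, Jian, and Zhang [1] proposed a method for (1), called Algorithm A, that solves two linear systems with a common matrix at each iteration. Their Theorem 11 asserts that at least one accumulation point is stationary. It says nothing about the other accumulation points or about the number of iterations. This paper addresses both questions.

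### 1.1. Related Work

QP-free methods go back to Panier, Tits, and Herskovits [2]. For constrained minimax problems, Jian, Ma, and Zhang [3] later gave global and strong convergence results for a different two-system method. We know of no earlier study of the two questions above for Algorithm A.

The closest counterexample we know is that of Yuan [4]. It shows that a trust region method can have both stationary and nonstationary accumulation points. Asl and Overton [5] analyze a different failure, in which a gradient method converges to a nonoptimal point of a max function. In the positive direction, Łojasiewicz inequalities turn weak convergence into convergence of the whole sequence for many methods with analytic or semialgebraic data, including SQP methods [6, 7]. Our polynomial example shows that this principle does not extend to Algorithm A.

For complexity, the benchmark is due to Cartis, Gould, and Toint [8]: methods that solve a convex subproblem at each iteration reach $R(x)\le\tau$ in $O(\tau^{-2})$ iterations. Our lower bound uses the known device of prescribing the iterates and then fitting functions by Hermite interpolation, as in [9].

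### 1.2. The Tilt in the Systems of Linear Equations

Algorithm A lowers one active function, the *leader*, at some rate $s_k$. The other active functions are only guaranteed to fall at a rate of order $\zeta_ks_k$. The *tilt* $\zeta_k$ never exceeds the smallest residual seen so far. After one visit near a stationary point, the iterates can therefore travel a long way from tie to tie while $F$ hardly decreases. All our examples exploit this effect.

### 1.3. Properties Established in This Paper

Assumptions (A1)–(A3), which are those of [1], and their quantitative version (U) are stated in Section 2. Call a run *mixed* if it has both a stationary and a nonstationary accumulation point. The following hold for all values of the parameters of the algorithm.

(i) Under (A1)–(A3), a mixed run with unit steps exists for three polynomials of degree at most four in three variables, with suitably chosen matrices $H_k$ (Theorem 5).

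(ii) For analytic data under (A1)–(A3), mixed runs exist if and only if $\min\{m,n\}\ge3$, and they require two equal multipliers (Theorem 6 and Corollary 7).

(iii) Analyticity cannot be dropped from (ii). A mixed run exists for two $C^\infty$ functions of four variables, with identity matrices (Theorem 10).

(iv) For fixed $m$ and under (U), we find the exact order of the worst-case iteration count for direction tolerance $\tau$ and every step tolerance in $[\tau^2,\tau]$ (Theorem 13). The lower bound also applies to reaching $R(x)<\tau$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathrm{Id}$ is the identity matrix, and $F'(x;d)=\max_{j\in I(x)}g_j(x)^Td$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Description of Algorithm

In the following restatement, gradients and gaps are evaluated at $x^k$.

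**Algorithm A** ([1]). Choose $\alpha\in(0,1/2)$, $\beta\in(0,1)$, $\varepsilon_{-1}>0$, and $x^0$. Iteration $k$ uses a symmetric positive definite matrix $H_k$.

*Step 1.* The leader is $l=\min I(x^k)$. For $\varepsilon>0$ put $J=\{j\ne l:\delta_j\le\varepsilon\}$ and $G=(g_j,\ j\in J)$. Let $\varepsilon_k$ be the first of $\varepsilon_{k-1},\varepsilon_{k-1}/2,\dots$ for which $J=\emptyset$ or $\det(G^TG)\ge\varepsilon$. The corresponding $J$ is the *working set*.

*Step 2.* Let $\hat G$ be $G$ with normalized columns, and give an empty determinant the value $1$. Put

$$\rho_k=\frac{\det(\hat G^T\hat G)}{e|J|\,\|g_l\|+1},\qquad \zeta_0=\rho_0,\qquad\zeta_k=\min\{\rho_k,r_{k-1},\zeta_{k-1}\}\quad(k\ge1).\tag{3}$$

Set $\eta_j=\zeta_k\|g_j\|$, $a_j=g_j-\eta_jg_l$, and $A=(a_j,\ j\in J)$.

*Step 3.* Solve $H_kd^{k0}+A\lambda=-g_l$, $A^Td^{k0}=0$. For $j\in J$ set $v_j=\lambda_j$ if $\lambda_j<0$, and $v_j=\lambda_j\delta_j$ otherwise. Put $r_k=\|d^{k0}\|+\|v\|$.

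*Step 4.* Solve $H_kd^k+A\lambda'=-g_l$, $A^Td^k=v$. Stop if $d^k=0$.

*Step 5.* Set $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the first of $1,\beta,\beta^2,\dots$ satisfying

$$F(x^k+td^k)\le F(x^k)+\alpha tF'(x^k;d^k).\tag{4}$$

We write $s_k=-g_l^Td^k$ and $\lambda_l=1-\sum_{j\in J}\eta_j\lambda_j$. Step 3 then gives

$$H_kd^{k0}+\sum_{j\in J\cup\{l\}}\lambda_jg_j=0.\tag{5}$$

The assumptions of [1] are as follows.

**(A1)** For all $x$ and all $i\in I(x)$, the family $(g_j(x),\ j\in I(x)\setminus\{i\})$ is linearly independent.

**(A2)** The iterates are bounded.

**(A3)** The eigenvalues of all $H_k$ lie in a compact subset of $(0,\infty)$.

Under (A1) and (A2), one has $\inf_k\varepsilon_k>0$ [1, Lemma 4(ii)]. Hence every run satisfying (A1)–(A3) satisfies the next condition for some $K$.

**(U)** On a convex set containing the iterates, each $g_j$ is $K$-Lipschitz and has norm at most $K$. For all $k$, the eigenvalues of $H_k$ lie in $[1/K,K]$, $\varepsilon_k\ge1/K$, and $F(x^0)-F(x^k)\le K$.

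In this section, constants depend only on $K$, $m$, and the parameters.

**Lemma 1.** *Suppose that (U) holds.*

(i) *We have $c\le\rho_k\le1$, and the linear systems have a uniformly bounded inverse. In particular, $\|\lambda\|+r_k\le C$ and $\|d^k\|\le Cr_k$.*

(ii) *We have $s_k=(d^{k0})^TH_kd^{k0}+\lambda^Tv$ and $cr_k^2\le s_k\le Cr_k$. For $j\in J$, $g_j^Td^k=v_j-\eta_js_k$.*

(iii) *The decrease $F(x^k)-F(x^{k+1})$ is at least $c\zeta_kt_ks_k$. If $x^k$ is not a tie, it is at least $\alpha t_ks_k$.*

*Proof.* (i) This is a quantitative form of the argument that [1] takes from Du [10]. We may assume $J\neq\emptyset$. Step 1 and Hadamard's inequality give $\|g_j\|\ge c$ for $j\in J$ and $c\le D\le1$, where $D=\det(\hat G^T\hat G)$.

Let $\sigma$ be the least singular value of $\hat G$. The eigenvalues of $\hat G^T\hat G$ sum to $|J|$, so the arithmetic–geometric mean inequality gives $D\le e\sigma^2$. Thus $D\le\sqrt e\,\sigma$. For $0\le\zeta\le\rho_k$ we obtain $\|\zeta g_l\mathbf 1^T\|\le D/e\le\sigma/\sqrt e$. Hence the least singular value of $(\hat G-\zeta g_l\mathbf 1^T)\operatorname{diag}(\|g_j\|)$ is at least $c$. For $\zeta=\zeta_k$ this matrix is $A$, and (i) follows.

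(ii) Step 3 gives $s_k=(d^{k0})^TH_kd^k+\lambda^Tv$, and the two systems give $(d^{k0})^TH_k(d^k-d^{k0})=0$. Also $\lambda_jv_j\ge v_j^2/\max\{1,\varepsilon_{-1}\}$. The last formula restates $A^Td^k=v$.

(iii) Each active $j\ne l$ belongs to $J$ and has $v_j\le0$. Now use (ii) and (4). □

*Remark 2.* A safeguard in [1, Remark 5] halves $\zeta_k$ if $d^k=0$ and $\lambda_l<0$. It is never invoked. Indeed, $d^k=0$ forces $d^{k0}=0$ and $\lambda'=\lambda\ge0$. If $\lambda_l<0$, then by (5) the matrix in the proof above annihilates $\lambda$ for $\zeta=-\lambda_l/\sum_{j\in J}\lambda_j\|g_j\|\in(0,\zeta_k)$, which is impossible.

**Lemma 3.** *Suppose that (U) holds. Then $r_k\le CR(x^k)$. If $\zeta_k$ is sufficiently small, then also $R(x^k)\le Cr_k$.*

*Proof.* Write $R=R(x^k)$ and let $\mu$ attain (2). For the first claim we may assume that $R$ is small. Outside $J\cup\{l\}$ we have $\mu_j\le KR$. With $\pi=\mu_l+\sum_{j\in J}\eta_j\mu_j$, it follows that $\|\pi g_l+A\mu_J\|\le CR$. Hence $1=\sum_j\mu_j\le C(\pi+R)$, so $\pi\ge c$. Lemma 1(i) now gives $\|d^{k0}\|+\|\lambda-\mu_J/\pi\|\le CR$. Since $\mu\geq0$ and $\mu_j\delta_j\le R$, this implies $\|v\|\le CR$.

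If $\zeta_k$ is small, then $\lambda_l\ge1/2$. Normalizing the weights $\max\{\lambda_j,0\}$, $j\in J\cup\{l\}$, and using (5) gives the second claim. □

## 3. Limits of Global Convergence

### 3.1. A Polynomial Example

Write $x=(\xi,u,y)\in R^3$ and $\varphi(\xi)=5\xi^3-4\xi^4$, and put

$$p_1=u-y-\varphi(\xi),\qquad p_2=-u-y-\varphi(\xi),\qquad p_3=y.\tag{6}$$

Any two of the gradients are linearly independent at every point, so (A1) holds. The maximum is at least $(|u|-\varphi(\xi))/2$, and it follows that its sublevel sets are bounded. There are exactly two stationary points: the origin and a point with $\xi=15/16$. Both have multiplier vector $(1/4,1/4,1/2)$.

**Lemma 4.** *There are absolute constants $\theta\in(0,1)$, $c$, and $C$ with the following property. Let $N\ge1$ be an integer, and suppose that*

$$\xi=1/N,\qquad0<y\le\xi^2,\qquad0<\omega\le\theta\xi^2,\qquad x=(\xi,\,2y+\varphi(\xi),\,y).$$

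*Let $\xi_+=1/(N-1)$ if $N\ge2$, and let $\xi_+\in(0,1/2]$ be arbitrary if $N=1$. Then there is a symmetric matrix $H$ with eigenvalues in $[c,C]$ such that Steps 3 and 4 for (6) at $x$, with $l=1$, $J=\{2,3\}$, and tilt $\omega$, produce $\lambda\ge0$ and*

$$x+d=(\xi_+,\,-2y_+-\varphi(\xi_+),\,y_+),\qquad y_+=y-\omega s.\tag{7}$$

*Moreover, $c\xi^4\le s\le C\xi^2$, $\|d^0\|\asymp\xi^2$, and $\|v\|\le C\xi^2$.*

*Proof.* At $x$ we have $p_1=p_3$, and the gap of $p_2$ is $\delta=4y+2\varphi(\xi)\le14\xi^2$. Put

$$b=\varphi'(\xi)(\xi_+-\xi),\qquad\chi=\varphi(\xi_+)-\varphi(\xi)-b.$$

We first check that

$$b\asymp\xi^4,\qquad\chi\le\tfrac23b,\qquad|\chi|\le\min\{2,9\xi^2\}\,\varphi(\xi).\tag{8}$$

- For $N\ge4$, we have $\xi_+-\xi=\xi\xi_+$ and $\xi_+\le4\xi/3$. Then $11\xi^3\xi_+\le b\le15\xi^3\xi_+$, $|\chi|\le15\xi^2\xi_+^3\le27\xi^4\xi_+$, and $\varphi(\xi)\ge4\xi^3$.
- For $N=3$, $(\varphi(\xi),b,\chi)=(11/81,\,29/162,\,13/216)$.
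- For $N=2$, $(\varphi(\xi),b,\chi)=(3/8,\,7/8,\,-1/4)$.
- For $N=1$, $\varphi(\xi)=1$, $b=1-\xi_+$, and $\chi=\varphi(\xi_+)+\xi_+-2\in[-2,0]$.

In each case (8) follows.

Define $s=(\delta+\chi+2b)/(1+3\omega)$, and define $d$ by (7). By (8), $c\xi^4\le s\le C\delta$. With $\gamma=\|g_2\|>1$, direct computation gives

$$-g_1^Td=s,\qquad a_3^Td=0,\qquad a_2^Td=v_2:=\delta+\chi+\omega(\gamma-1)s\ge0.$$

Put $\lambda_2=v_2/\delta$ and $\lambda_3=2$. These multipliers yield $v=(v_2,0)$ in Step 3, and $|\lambda_2-1|\le C\xi^2$.

Let $w=-g_1-A\lambda$. Since $g_1+g_2+2g_3=(-2\varphi'(\xi),0,0)$ and $|\varphi'(\xi)|\asymp\xi^2$, we have $\|w\|\le C\xi^2$. Also

$$q:=w^Td=s-v_2^2/\delta=2b-\chi-\chi^2/\delta+O(\omega\delta).$$

By (8), $\chi+\chi^2/\delta\le2\max\{\chi,0\}\le4b/3$. Hence $q\asymp\xi^4$ if $\theta$ is small.

Now put

$$\sigma=\frac{2\varphi'(\xi)}{1+\omega\gamma+2\omega},\qquad d^0=\frac q\sigma\big(1,\ \varphi'(\xi)-(1+\omega)\sigma,\ -\omega\sigma\big).$$

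Then $A^Td^0=0$, $w^Td^0=-g_1^Td^0=q$, and $\|d^0\|\asymp\xi^2$. Define

$$H=\frac{ww^T}{w^Td^0}+\mathrm{Id}-\frac{d^0(d^0)^T}{\|d^0\|^2}.$$

The pairs $\xi^{-2}(w,d^0)$ lie in a fixed compact set on which this expression is continuous and positive definite. So the eigenvalues of $H$ lie in $[c,C]$.

Since $Hd^0=w$, the pair $(d^0,\lambda)$ solves Step 3. For small $\theta$, $A$ has rank two, so $d^0$ spans $\ker A^T$. From $(d^0)^T(Hd+g_1)=q-q=0$ we conclude that $Hd+g_1$ is in the range of $A$. As $A^Td=v$, the vector $d$ solves Step 4. □

**Theorem 5.** *Fix any $\alpha$, $\beta$, and $\varepsilon_{-1}$. For sufficiently small $\kappa>0$, let $f_j(x)=\kappa^5p_j(x/\kappa^4)$, $j=1,2,3$, and $x^0=\kappa^4(1,3/2,1/4)$. There are matrices $H_k$ for which the run satisfies (A1)–(A3), has $t_k=1$ for all $k$, and accumulates both at the stationary point $0$ and at infinitely many nonstationary points.*

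*Proof.* We use the coordinates $(\xi,u,y)=x/\kappa^4$. As long as $\lambda\ge0$, Steps 3–5 become the same steps for (6), with matrix $\kappa^3H_k$ and tilt $\omega_k=\kappa\zeta_k\le\kappa$.

Every iterate will have the form in Lemma 4, or its mirror image under $u\mapsto-u$, which exchanges $p_1$ and $p_2$. At such a point the original gaps are at most $14\kappa^5$, and the Gram determinant of the two nonleaders is at least $\kappa^4$. For small $\kappa$, induction gives $\varepsilon_k\ge\kappa^4/2$, and $J$ contains both nonleaders.

Choose $H_k$ by Lemma 4. If $y_+>0$, the step (7) decreases the maximum by $\omega s$, which is exactly the negative of the directional derivative. So the unit step is accepted.

The run consists of cycles. Cycle $i$ starts at an iteration $k_i$ with $\xi=1$ and $y=Y_i\in(0,1/4]$. Put $N_i=\lfloor Y_i^{-1/2}\rfloor\ge2$, and let $\xi$ pass through

$$1,\quad\frac1{N_i},\quad\frac1{N_i-1},\quad\dots,\quad\frac12,\quad1.$$

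Fix a small absolute constant $\theta'\le\theta$. We prove by induction that $\omega_{k_i}\le\theta'Y_i$. This holds initially if $\kappa\le\theta'/4$.

During cycle $i$ we have $y\le Y_i\le\xi^2$ and $\omega\le\theta'\xi^2$. So Lemma 4 applies as long as $y$ stays positive. The total decrease of $y$ is at most $C\theta'Y_i\sum_NN^{-2}\le Y_i/2$ if $\theta'$ is small. Thus the cycle is completed, and $Y_{i+1}\ge Y_i/2$. The residual at $\xi=1/N_i$ enters (3) before the next cycle starts. For small $\kappa$ this gives

$$\omega_{k_{i+1}}\le\kappa r_{k_i+1}\le C\kappa N_i^{-2}\le8C\kappa Y_{i+1}\le\theta'Y_{i+1},$$

which closes the induction.

If $Y_i$ did not tend to zero, the integers $N_i$ would be bounded. Then $r_k$, $\rho_k$, $\omega_k$, and $s_k$ would be bounded away from zero, and $y$ would become negative. Hence $Y_i\to0$ and $x^{k_i+1}\to0$. For every $N\geq1$, at least one of the points $\kappa^4(1/N,\pm\varphi(1/N),0)$ is also an accumulation point. None of these is stationary. □

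### 3.2. Analytic Data

The example has three active functions at the origin, and the first two have equal multipliers. Both features are forced.

We use the Łojasiewicz gradient inequality (see [6]): if $L$ is real analytic near $z^*$, then $|L(z)-L(z^*)|^\vartheta\le C\|\nabla L(z)\|$ near $z^*$, for some $\vartheta\in(0,1)$.

**Theorem 6.** *Let the $f_j$ be real analytic, and consider a mixed run satisfying (A1)–(A3). Then some stationary accumulation point $x^*$ satisfies $3\le|I(x^*)|\le n$, and its multiplier vector takes the same value at two distinct indices of $I(x^*)\setminus\{\max I(x^*)\}$.*

*Proof.* Let $F_\infty=\lim F(x^k)$ and $h_k=F(x^k)-F_\infty$. Since there is a stationary accumulation point, Lemma 3 and (3) give $\zeta_k\to0$. Therefore $r_k\asymp R(x^k)$ for large $k$.

*Part 1: the choice of $x^*$.* Take a ball around a nonstationary accumulation point on which $R\ge c$. Infinitely many $x^k$ lie in the concentric ball of half the radius, and after each of them the run leaves the larger ball. For large $k$, until the run leaves, the tilt remains $\zeta_k$ and $s\ge c\|d\|$. Lemma 1(iii) therefore gives $h_k\ge c\zeta_k$.

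For large $k$ we have $\zeta_k=r_i$ for some $i<k$. We thus obtain a sequence of pairs $i<k$, with $i\to\infty$, such that

$$r:=r_i\to0,\qquad h_k\ge cr,\qquad R(x^k)\ge c.\tag{9}$$

Pass to a subsequence along which $x^i\to x^*$. The point $x^*$ is stationary. Put $P=I(x^*)$ and $p=|P|$. By (A1), $p\le n+1$, and the multiplier vector $\mu$ is unique and positive on $P$.

If $p=n+1$, the active gradients positively span $R^n$, so $F(x)-F_\infty\ge c\|x-x^*\|$ near $x^*$. Since $\|d^\nu\|\le CR(x^\nu)\le C\|x^\nu-x^*\|$ and $h_\nu\downarrow0$, the whole run would converge to $x^*$. Hence $p\le n$.

*Part 2: estimates near $x^*$.* Consider any iterates $x^\nu\to x^*$ with $\nu\to\infty$. Eventually $l\in P\subseteq J\cup\{l\}$. For $j\in J\setminus P$ the gap is bounded away from zero, so $|\lambda_j|\le Cr_\nu$. By (5), $\|\sum_{j\in P}\lambda_jg_j\|\le Cr_\nu$. As $\lambda_l\to1$, assumption (A1) gives

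$$\lambda_j=\mu_j/\mu_l+o(1),\qquad\text{and hence}\qquad\delta_j\le Cr_\nu\qquad(j\in P).\tag{10}$$

Apply the Łojasiewicz inequality at $(x^*,\mu_P)$ to $L(x,\pi)=\sum_{j\in P}\pi_jf_j(x)$, restricted to $\sum_j\pi_j=1$. Take $\pi$ proportional to $(\lambda_j,\ j\in P)$. The gradient of $L$ at $(x^\nu,\pi)$ is $O(r_\nu)$, so $L(x^\nu,\pi)-F_\infty=o(r_\nu)$. In other words, $h_\nu=\sum_{j\in P}\pi_j\delta_j+o(r_\nu)$. With Lemma 1(ii), this gives

$$h_\nu\le Cr_\nu,\qquad s_\nu\ge ch_\nu-o(r_\nu).\tag{11}$$

*Part 3: blocks on which $F$ is almost constant.* The *duration* of a set of iterations is the sum of their step sizes. Fix $T$, and consider the indices $\nu\ge i$ with $t_i+\dots+t_{\nu-1}\le T$.

Since $R(x^{\nu+1})\le(1+Ct_\nu)R(x^\nu)$, these indices satisfy $R(x^\nu)\le Ce^{CT}r$. So the corresponding iterates tend to $x^*$ uniformly, and eventually they all precede the index $k$ of (9). In particular, the duration from $i$ to $k$ eventually exceeds $T$.

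By (9) and (11), eventually $cr\le h_\nu\le Cr$ and $s_\nu\ge cr$, with constants independent of $T$. Lemma 1(ii), (10), and Taylor's formula give

$$\begin{aligned}f_j(x^{\nu+1})-f_j(x^\nu)&=t_\nu\big((\mu_j/\mu_l)\delta_j+o(r)\big)\qquad(j\in P\setminus\{l\}),\\ f_l(x^{\nu+1})-f_l(x^\nu)&\le-ct_\nu r.\end{aligned}\tag{12}$$

For $T=Q(2^p+1)$ we can form $Q$ disjoint blocks of consecutive iterations, each with duration in $[2^p,2^p+1]$. On one of them, $F$ decreases by at most $Cr/Q$. Let $Q\to\infty$ along a diagonal subsequence. We obtain blocks on which (12) holds uniformly and $F$ decreases by $o(r)$.

Let $F_0$ be the value of $F$ at the start of such a block, and put $E_j(\nu)=(F_0-f_j(x^\nu))/r\ge0$. Then

$$\begin{aligned}&E_j(\nu+1)=(1-t_\nu\mu_j/\mu_l)E_j(\nu)+o(t_\nu)\qquad(j\in P\setminus\{l\}),\\&E_l(\nu)=o(1),\qquad E_l(\nu+1)\ge E_l(\nu)+ct_\nu.\end{aligned}\tag{13}$$

*Part 4: two multipliers coincide.* Call an index *negligible* if the iterations of the block that it leads have duration $o(1)$. The index $\max P$ never leads at a tie, so it is negligible by Lemma 1(iii).

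Suppose that the multipliers of the other indices in $P$ are distinct. Treat these indices in increasing order of their multipliers. Let $j$ be the current one, and assume that all earlier ones are negligible.

At an iteration not led by $j$, either $t_\nu=o(1)$ or $\mu_l>\mu_j$. Hence the factor $1-t_\nu\mu_j/\mu_l$ lies in $[e^{-Ct_\nu},1]$. Let $\nu^*$ be the last iteration of the block led by $j$, if there is one. Let $T_j$ be the duration of the earlier iterations led by $j$. By (13),

$$o(1)=E_j(\nu^*)\ge cT_j-o(1).$$

Delete $\nu^*$ and keep the remaining subblock of greater duration. Now $j$ is negligible as well, and a duration $D$ has been replaced by at least $(D-1)/2$.

After $p-1$ rounds every index of $P$ is negligible, yet the duration is at least $1$. This is a contradiction. So two multipliers indexed by $P\setminus\{\max P\}$ are equal, and in particular $p\ge3$. □

**Corollary 7.** *For any parameter values, a mixed run satisfying (A1)–(A3) with $m$ real analytic functions on $R^n$ exists if and only if $\min\{m,n\}\ge3$.*

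*Proof.* Necessity follows from Theorem 6. For sufficiency, add unused variables to the example of Theorem 5 and extend $H_k$ by an identity block. Then append constant functions with value less than $\inf F-\varepsilon_{-1}$. □

The numbering of the functions matters. If $p_3$ is listed first in (6), Theorem 6 excludes every mixed run satisfying (A3).

### 3.3. Two Smooth Functions and Identity Matrices

In this subsection $m=2$ and $H_k=\mathrm{Id}$.

**Lemma 8.** *Let $x^k$ be a tie with $\|g_2\|=1$ and $\zeta_k=\eta$. Suppose that $d=-\lambda_1g_1-\lambda_2g_2$, where $\lambda_1,\lambda_2>0$, $\lambda_1+\eta\lambda_2=1$, and $g_2^Td=-\eta\|d\|^2$. Then $d^k=d$, $r_k=\|d\|$, and $F'(x^k;d)=-\eta\|d\|^2$.*

*The conditions on the gradients hold if $\eta\|d\|<1$ and*

$$g_1=-d-Mz,\qquad g_2=-\eta d+\sqrt{1-\eta^2\|d\|^2}\;z,\tag{14}$$

*where $M>0$ and $z$ is a unit vector orthogonal to $d$.*

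*Proof.* The conditions imply $g_1^Td=-\|d\|^2$. So $a_2^Td=0$ and $d+\lambda_2a_2=-g_1$, and $v=0$. For (14), choose $\lambda_2/\lambda_1$ so that the components along $z$ cancel. □

Write $x=(\xi,w,y)\in R^2\times R\times R$ and $S(\xi)=(3\xi_1^2-\xi_2^2)/2$. For small $\eta$ and $\|\xi\|\le3$, put

$$a=\frac{1-\eta}{3+33\eta},\qquad\phi(\xi)=-\frac\eta2(9a+1)\xi_2^2,$$

$$q_2^\eta=\phi+y\sqrt{1-\|\nabla\phi\|^2},\qquad q_1^\eta=(1+2\eta)S-2q_2^\eta.$$

These functions do not depend on $w$, which we suppress in the next lemma.

**Lemma 9.** *The pair $(q_1^\eta,q_2^\eta)$ has the following properties.*

(i) *Each point with $y=0$, $\xi_1^2=a\xi_2^2$, and $0<\|\xi\|\le1$ is a tie. With tilt $\eta>0$, the unit step is accepted and maps $\xi$ to $(-2\xi_1,2\xi_2)$, keeping $y=0$. Moreover, $r_k=\|\nabla S(\xi)\|$.*

(ii) *For all sufficiently small $\varrho,\zeta>0$, there are $\eta\in(\varrho,1.9\varrho)$ and an entry point $(\xi,y)=O(\varrho)$ at which $q_2^\eta>q_1^\eta$ and the following holds. With tilt $\zeta$ and $J=\{1\}$, we have $r_k=\eta$, and the unit step is accepted and leads to $(\varrho(\sqrt a,1),0)$.*

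*Proof.* (i) The choice of $a$ gives $q_1^\eta=q_2^\eta=\phi$ on this cone. Lemma 8 applies with $\lambda_1=1/(1+2\eta)$, $\lambda_2=2\lambda_1$, and $d=(-\nabla S,0)$. The new point lies on the cone, and the decrease is $\frac32\eta\|d\|^2$.

(ii) With leader $2$ and $\lambda>0$, the linear systems give

$$\lambda=-\frac{a_1^Tg_2}{\|a_1\|^2},\quad d^0=-g_2-\lambda a_1,\quad v=\lambda(q_2^\eta-q_1^\eta),\quad d=d^0+\frac{va_1}{\|a_1\|^2}.$$

These expressions are smooth in $(\xi,y,\eta,\zeta)$ near zero. Both $d^0$ and $v$ vanish at $(\xi,y)=0$, and $v$ and $d_y$ are even in $\xi$. Substitute $\xi=\varrho X$ and $y=\varrho^2Y$. Then $d^0/\varrho$, $d_\xi/\varrho$, $d_y/\varrho^2$, and $v/\varrho^2$ extend smoothly to $\varrho=0$.

At $\varrho=\eta=\zeta=0$ the scaled unit step is

$$(X,Y)\mapsto\Big(-\tfrac12X_1,\ \tfrac32X_2,\ \tfrac14\big(Y+S(X)-\|\nabla S(X)\|^2\big)\Big).$$

It maps $X=(-2/\sqrt3,\,2/3)$, $Y=32/3$ to $(1/\sqrt3,1,0)$. At this preimage the scaled gap $3Y-S(X)$ is positive, and $\|d^0\|/\varrho=\sqrt{28}/3\in(1,1.9)$.

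Now impose four equations on $(X,Y,\eta)$: the scaled image equals $(\sqrt a,1,0)$, and $\eta=\varrho\|d^0/\varrho\|+v$. At $\varrho=\zeta=0$ their Jacobian is block triangular and nonsingular. The implicit function theorem gives the entry point and $\eta$. The actual decrease and $-F'(x;d)$ both equal $\varrho^2(32/3+o(1))$, so (4) holds for $t=1$. □

**Theorem 10.** *For any parameter values, there are two $C^\infty$ functions on $R^4$ and a mixed run that satisfies (A1)–(A3), with $H_k=\mathrm{Id}$ and $t_k=1$ for all $k$.*

*Proof.* *The base functions.* Let $\gamma(w)=\sqrt{1-w^2/8}$. Choose a smooth $\psi$ on $R^3$ such that, for $|w|\le1$,

$$\psi(\xi,w)=\begin{cases}S(\xi),&\|\xi\|\le0.8,\\ \gamma(w)S(\xi),&1\le\|\xi\|\le1.5,\\ \|\xi\|^2/2+w^2/4-8/3,&\|\xi\|\ge2.\end{cases}$$

The base functions are $\psi-2y$ and $y$.

Put $\bar\xi=(1/\sqrt3,1)$ and $\hat\xi(w)=\bar\xi-\gamma(w)\nabla S(\bar\xi)$, so that $\|\hat\xi(w)\|^2=16/3-w^2/2$. The function $\psi$ vanishes at $(\bar\xi,w)$ and $(\hat\xi(w),w)$. Unit gradient steps for $\psi$ give

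$$(\bar\xi,w)\mapsto(\hat\xi(w),w)\mapsto(0,w/2).\tag{15}$$

At these two points the base gradients have the form (14), with $\eta=0$, $M=2$, $z$ equal to the coordinate vector $e_y$, and $d$ the displacement in (15).

*The iterates.* Fix a large $i_0$, and put $w_i=2^{-i}$, $b_i=2^{-i^2}$, $\varrho_i=b_i^2$, and $\eta_{i_0-1}=\varrho_{i_0-1}$. For $i\ge i_0$, apply Lemma 9(ii) recursively with $(\varrho,\zeta)=(\varrho_i,\eta_{i-1})$. This gives $\eta_i<\eta_{i-1}$ and an entry point $Z_i$, which we place in the hyperplane $w=w_i$.

Cycle $i$ starts at $Z_i$ and moves to the cone. After $2i^2$ steps of Lemma 9(i) it reaches $P_i=((\sqrt{a(\eta_i)},1),w_i,0)$. It then moves to $P_i'=(\hat\xi(w_i),w_i,0)$, and from there to $Z_{i+1}$.

*The perturbation.* Inside the disjoint slabs $|w-w_i|<w_i/4$, we modify the base functions to obtain three properties.

- $f_j=b_i+q_j^{\eta_i}$ where $\|\xi\|\le0.7$, $|y|\le1$, and $|w-w_i|\le w_i/8$. This region contains all iterates of cycle $i$ before $P_i$.
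- Both functions take the value $b_i+q_2^{\eta_i}(P_i)$ at $P_i$, and a value smaller by $\eta_i\|P_i'-P_i\|^2$ at $P_i'$.
- At $P_i$ and $P_i'$ the gradients are given by (14). Here $\eta=\eta_i$, $M=2$, $d$ is the prescribed displacement, and $z$ is the normalized projection of $e_y$ onto $d^\perp$.

The first correction is $O(b_i)$ in every $C^\nu$ norm. By (15), the other two are achieved by affine corrections of size $O(b_i)$. Multiply these corrections by compactly supported cutoffs of width comparable to $w_i$ in $w$. The perturbation in slab $i$ then has $C^\nu$ norm $O_\nu(2^{i\nu}b_i)$. So the sum over $i$ is $C^\infty$, and it is small in $C^1$ when $i_0$ is large.

*The starting point.* Let $x^0=Z_{i_0}+e_w$. Take two affine functions with value $1$ at $x^0$ and gradients (14), where $d=-e_w$, $z=e_y$, and $\eta=\eta_{i_0-1}$. Choose $M$ so that $\rho_0=1/(e\sqrt{1+M^2}+1)=\eta$. Glue these functions in by a cutoff that depends only on $w$, is supported in $w>1/2$, and equals $1$ near $x^0$. We have $\partial_yf_1<0<\partial_yf_2$ everywhere, so (A1) holds.

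*Verification.* Every determinant tested in Step 1 is at least $1$, so $\varepsilon_k\ge\min\{\varepsilon_{-1},1/2\}$. For large $i_0$ the working set at $Z_i$ is therefore $\{1\}$.

For $k\ge1$ we have $\rho_k\ge c$. The residual $r_k$ equals $\eta_i$ at $Z_i$ and exceeds $1.9\varrho_i$ during the rest of cycle $i$. So the tilt is $\eta_{i-1}$ at $Z_i$ and $\eta_i$ during the rest of that cycle.

Lemmas 8 and 9 now give the prescribed directions. The unit steps from $x^0$ and $P_i$ satisfy (4) by construction. The step from $P_i'$ satisfies it because the decrease $b_i-b_{i+1}-O(\varrho_i)$ is much larger than $\eta_i$.

Finally, $Z_i\to0$ and $P_i\to(\bar\xi,0,0)$. At these limits the values and gradients are those of the base functions. The first limit is stationary and the second is not. □

## 4. Worst-Case Iteration Counts

The implementation in [1, Section 4] terminates when

$$\text{(a)}\ \ \|d^k\|\le\tau\qquad\text{or}\qquad\text{(b)}\ \ \|x^{k+1}-x^k\|\le\tau',\tag{16}$$

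with $\tau=\tau'=10^{-5}$. Fix $m$ and the parameters. We assume that $\tau$ is sufficiently small and $\tau^2\le\tau'\le\tau$, and we put

$$\Lambda=1+\log\big(1+\log(\tau/\tau')\big).$$

**Lemma 11.** *Under (U), at most $C\tau^{-3}\Lambda^{m-2}$ iterations precede the first one satisfying (16). The constant depends only on $K$, $m$, and the parameters.*

*Proof.* Before termination, Lemma 1 gives $r_k\ge c\tau$, $\zeta_k\ge c\tau$, and $s_k\ge c\|d^k\|^2$. The weights $w_k=t_ks_k/\tau^2$ therefore satisfy

$$w_k\ge c\tau'/\tau\ge c\tau,\qquad t_k\le Cw_k,\qquad t_k^2\|d^k\|^2\le C\tau^2w_k^2.\tag{17}$$

Each iteration decreases $F$ by at least $c\tau^3w_k$. An iteration that is not at a tie decreases it by at least $c\tau^3$.

Fix a small constant $\theta$. An *epoch* is a block of consecutive iterations with total decrease at most $\theta\tau^3$. A greedy partition covers the iterations by $O(\tau^{-3})$ epochs and $O(\tau^{-3})$ single iterations. It suffices to bound the length of an epoch by $C\Lambda^{m-2}$.

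In an epoch, $\sum w_k\le C\theta$, and the path has length at most $C\theta$. For small $\theta$ every iteration is at a tie, so the index $m$ never leads.

Suppose that $j$ leads at iterations $i<i'$ of the epoch and not in between. Its gap remains at most $C\theta$, so $j\in J$ in between. Put $E(k)=(F(x^i)-f_j(x^k))/\tau^2$, so that $E(k)\ge\delta_j(x^k)/\tau^2$ for $k\geq i$. Lemma 1(ii) and (17) give $E(i+1)\ge w_i/2$ and

$$E(k+1)\ge(1-Cw_k)E(k)-Cw_k^2\qquad(i<k<i').$$

Thus $E(i')\ge w_i/4-C\sum_{i<k<i'}w_k^2$. On the other hand, $E(i')\le\theta\tau\le w_i/8$. Hence

$$w_i\le C\sum_{i<k<i'}w_k^2.\tag{18}$$

Consider any interval of the epoch, with largest weight $\bar w$. Apply (18) to every occurrence of a leader except its last one in the interval. Summing gives $\sum w_k\le m\bar w+mC\sum w_k^2$, so $\sum w_k\le2m\bar w$ for small $\theta$. It follows that $\sum w_k^2\le2m\bar w^2$.

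Returning to (18), we find $k\in(i,i')$ with $w_i\le C_1w_k^2$, where $C_1$ does not depend on $\theta$. Take $\theta$ so small that $C_1w_k\le1/2$ throughout the epoch. Define the *level* of iteration $k$ as

$$\big\lfloor\log_2\log_2\big(1/(C_1w_k)\big)\big\rfloor.$$

By (17), there are $O(\Lambda)$ possible levels. We have shown that between any two iterations with the same leader there is one whose level is lower than that of the first.

Call an iteration $i\le k$ of the epoch *live at $k$* if no iteration in $(i,k]$ has a lower level. Suppose that $k+1$ also belongs to the epoch. Then the live iterations have distinct leaders, and these differ from the leader at $k+1$. Only $m-1$ indices can lead, so at most $m-2$ iterations are live.

Record the number of live iterations at each level, lowest level first. A new iteration increases the entry of its own level, leaves lower levels unchanged, and clears higher levels. So this vector increases strictly in lexicographic order. There are only $O(\Lambda^{m-2})$ such vectors with sum at most $m-2$. □

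The next construction makes the algorithm run through a counter of this kind.

**Lemma 12.** *There is a constant $K_0$, independent of $\tau$ and $\tau'$, with the following property. Some problem with $n=m$ has a run with $H_k=\mathrm{Id}$ that satisfies (A1)–(A3) and (U) with $K=K_0$, and whose first $c\tau^{-3}\Lambda^{m-2}$ iterations fail both tests in (16) and have $R(x^k)\ge\tau$.*

*Proof.* Let $u_1,\dots,u_m\in R^{m-1}$ be unit vectors forming a regular simplex centered at zero. Write $x=(\xi,y)\in R\times R^{m-1}$, and put

$$f_j(x)=u_j^Ty-\tau\xi+b_j(\xi).$$

The Gram determinant of any $m-1$ or fewer gradients is at least that of the corresponding $u_j$. So (A1) holds and $\varepsilon_k\ge c$. We start at $x^0=0$ with $b_j(0)=0$. At the *nodes* $\xi_k$, the first coordinates of the iterates, we will have $b_j'(\xi_k)=0$. Then $g_j=(-\tau,u_j)$ and $R(x^k)\ge\tau$.

*The directions.* Suppose that all gaps at $x^k$ are $O(\tau^2)$. Then $J=I\setminus\{l\}$, and all $\eta_j$ have a common value $\eta$ with $(m-1)\eta\le1/e$. By symmetry, all $\lambda_j$, $j\in J$, have a common value $\lambda$. By (5),

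$$d^{k0}=\big(\tau(\lambda_l+(m-1)\lambda),\ -(\lambda_l-\lambda)u_l\big).$$

The equation $A^Td^{k0}=0$ forces $\lambda_l-\lambda=O(\tau^2)$. Consequently,

$$\lambda=\frac1{1+(m-1)\eta}+O(\tau^2),\qquad d^k=(m\lambda\tau,0)+O(\tau^2),\qquad s_k=\|d^{k0}\|^2+\lambda^2\sum_j\delta_j.\tag{19}$$

In particular, $d^k_\xi>\tau$ and $r_k=O(\tau)$. For $k\ge1$ it follows that $\eta=O(\tau)$ and $d_\xi^k=m\tau(1+O(\tau))$.

*The step sizes.* Put $T_0=1$, let $T_1$ be a sufficiently small fixed integer power of $\beta$, and set $T_{p+1}=T_p^2$ for $p\ge1$. Let $L$ be the largest index with $T_L\ge\max\{\tau'/\tau,\tau^{1/4}\}$. Then $L+1\asymp\Lambda$. An iteration of *level* $p$ will have step size $T_p$, so it fails both tests in (16).

List the subsets of $\{1,\dots,L\}$ with at most $m-2$ elements, in lexicographic order of their indicator vectors. The list starts with $\emptyset$. The successor of a set $V$ has the form $\{q\in V:q<p\}\cup\{p\}$ with $p\notin V$, and we assign level $p$ to this transition.

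A *phase* consists of one iteration of level $0$, followed by one iteration for each transition. It has $\sum_{i\le m-2}\binom Li\ge c\Lambda^{m-2}$ iterations. We prescribe $\lceil\tau^{-3}\rceil$ phases, followed by two iterations of level $0$.

Between two iterations of the same positive level there is one of lower level. Consider a block of at least two consecutive iterations, at most one of which has level $0$. Its lowest level $p$ occurs once, and level $p+i$ occurs at most $2^i$ times. For small $T_1$, its step sizes therefore satisfy

$$T_p+T_L\le\sum t_k\le T_p\sum_{i\ge0}(2T_1)^i\le\min\{2,\beta^{-1/2}\}\,T_p.\tag{20}$$

*The values at the nodes.* We maintain the following invariant when the current set is $V$. For each $p\in V$, exactly one function carries the label $p$, and its gap lies in $(0,T_p\bar s]$. All other functions, including $f_m$, are active. Here $\bar s=C\tau^2$ is an upper bound for $2\|d^{k0}\|^2$. For small $T_1$, (19) then gives $s_k\le\bar s$.

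At least two functions are active, so $m$ is not the leader. If the values of the $b_j$ do not change, a step of size $t$ lowers $f_m$ by $t\eta s_k$. Relative to $f_m$, it gives the leader the gap $t(1-\eta)s_k$ and multiplies all other gaps by $1-t\lambda$.

At level $p\ge1$, give the leader the label $p$. For each function with a label greater than $p$, remove the label and choose $b_j(\xi_{k+1})$ so that $f_j$ ties with $f_m$ at $x^{k+1}$. At level $0$, make every function tie with $f_m$ in this way. All other values of the $b_j$ are unchanged.

The invariant is preserved. Each adjustment has size at most $T_p^2\bar s\le C(\xi_{k+1}-\xi_k)^2$. The function $b_m$ vanishes at all nodes.

*Interpolation.* For $\xi\in[\xi_k,\xi_{k+1}]$, put $\Delta=\xi_{k+1}-\xi_k$ and $\sigma=(\xi-\xi_k)/\Delta$. Define

$$b_j(\xi)=b_j(\xi_k)+\big(b_j(\xi_{k+1})-b_j(\xi_k)\big)(3\sigma^2-2\sigma^3)+\Delta^2\sigma^2(1-\sigma)^2.$$

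Extend $b_j$ by zero for $\xi<0$. After the last node, let $b_j'$ rise linearly to $2\tau$ on a unit interval and then stay constant. Each $b_j'$ is $C$-Lipschitz and $O(\tau)$. Between the first and last nodes,

$$b_m(\xi)\ge\tfrac14\min_k|\xi-\xi_k|^2.\tag{21}$$

*The line search.* The prescribed step decreases $F$ by $t_k\eta s_k=-t_kF'(x^k;d^k)$, so it satisfies (4). We must show that at level $p\ge1$ every trial step $t=\beta^i>T_p$ is rejected.

Compare $t$ with the sums of consecutive step sizes starting at iteration $k$. It differs by at least $cT_L$ from $0$, from $T_p$, and from every sum covered by (20). Any other sum is at least $2$. Since $d_\xi=m\tau(1+O(\tau))$ after the first iteration, the first coordinate of the trial point is at distance at least $c\tau T_L\ge c\tau^{5/4}$ from every node. By (21),

$$f_m(x^k+td^k)-F(x^k)\ge c\tau^{5/2}-t\eta s_k\ge c\tau^{5/2}-C\tau^3>0.$$

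So the trial step is rejected.

*The remaining bounds.* The first iteration decreases $F$ by $O(\tau^2)$. Apart from it, each phase decreases $F$ by $O(\tau^3)$, by (20). The mean of the $f_j$ depends only on $\xi$, is at most $F$, and lies within $O(\tau^2)$ of $F(x^k)$ on $[\xi_k,\xi_{k+1}]$. Together with the chosen extensions, this gives $F(x^0)-\inf F\le C$. The function $F$ is also coercive. Hence (A2) and (U) hold. □

Lemmas 11 and 12 give the following result.

**Theorem 13.** *Fix $m\ge2$, the parameters of Algorithm A, and $K\ge K_0$. Over all dimensions, problems, and runs satisfying (U), the worst-case number of iterations before (16) holds is*

$$\Theta\Big(\tau^{-3}\big[1+\log(1+\log(\tau/\tau'))\big]^{m-2}\Big)$$

*as $\tau\to0$, uniformly for $\tau^2\le\tau'\le\tau$. The lower bound is attained with $n=m$ and $H_k=\mathrm{Id}$.*

*Remark 14.* If (3) is replaced by $\zeta_k=\rho_k$, Lemma 1 remains valid, and each iteration before termination decreases $F$ by at least $c\tau\tau'$. For equal tolerances the count is then $O(\tau^{-2})$. Linking the tilt to past residuals therefore costs a factor of order at least $1/\tau$ in the worst case.

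## 5. Concluding Remarks

Under the assumptions of [1], one stationary accumulation point does not force the others to be stationary, even for polynomial data and unit steps. For analytic data it does so if $\min\{m,n\}\le2$, or if the positive multipliers are distinct at every stationary point.

These results have three limitations.

1. Theorem 11 of [1] is neither used nor confirmed here. Case B of its proof treats every inactive index as lying outside the working set, which Step 1 does not guarantee. Our Theorem 6 assumes that a stationary accumulation point exists.
2. The upper bound in Theorem 13 concerns termination. We do not claim that test (b) certifies approximate stationarity.
3. The examples are worst-case constructions that rely on exact ties, and the matrices in Theorem 5 are chosen for the purpose. We do not know whether a mixed run exists for polynomial data with identity matrices or with a BFGS update.
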